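# A Sharp Decoupling Principle for Small-Noise Control Along a State Constraint of Higher Relative Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-optimality results for perturbation feedback and for model predictive control rely on a smooth cost-to-go. They do not cover a plan that slides along an obstacle. We determine the cost of noise in that case, for control-affine systems with additive noise of size $\epsilon$ and one scalar state constraint, which may be violated with probability $\epsilon^p$ for a fixed $p\ge2$. We assume that the deterministic optimum is unique and satisfies standard multiplier and second-order conditions. Suppose that the input reaches the constraint with relative degree $r$ and the noise with relative degree $q\le r$. Then the optimal cost exceeds the deterministic one by
$$(\mathcal K+o(1))\,\epsilon^{4r/(4r-2q+1)} .$$
Here $\mathcal K$ is a universal constant times an explicit integral over the boundary arcs of the nominal plan. One plan and a scalar nonlinear feedback come arbitrarily close to $\mathcal K$ without re-planning. For linear systems with convex costs, an affine constraint and a boundary arc, every affine feedback loses an unbounded logarithmic factor.

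## I. INTRODUCTION

A robot that moves under uncertainty can rarely afford to solve its stochastic optimal control problem. It can solve a deterministic problem repeatedly, as in nonlinear model predictive control (NMPC), or solve it once and correct deviations by feedback. Parunandi and Chakravorty [1] argue that the second approach, with a suitable linear gain, is nearly optimal for small noise, and they ask whether NMPC is needed at all.

Their obstacles enter as smooth penalties. The usual reason for choosing NMPC, however, is a hard constraint. An optimal plan often touches such a constraint, and the smooth theory then fails.

A scaling argument suggests what replaces it. Let the noise reach the clearance from the obstacle through $q$ integrations, and the input through $r$. In time $\tau$ the noise moves the clearance by $\epsilon\tau^{q-1/2}$. Keeping this margin has a cost proportional to it. Undoing the displacement takes an input of size $\epsilon\tau^{q-1/2-r}$, whose cost is quadratic. The two costs balance at order $\epsilon^\gamma$, where
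$$\gamma=\frac{4r}{4r-2q+1}\in(1,2).$$

Under Assumptions A1–A4 below, this paper makes three contributions:

(a) It proves this law, with its exact coefficient, for all $1\le q\le r$ and against all causal controllers (Theorem 1).

(b) It constructs a controller that approaches the coefficient. The controller uses one nominal plan and a scalar policy that does not depend on the system (Section V).

(c) It shows that affine feedback cannot attain even the order $\epsilon^\gamma$ in linear convex problems with a boundary arc (Theorem 2).

## II. RELATED WORK

Fleming [2] showed that the deterministic optimal law loses $O(\epsilon^4)$ where the value function is regular. Versions for NMPC appear in [3] and [4], and the latter observes numerically that the estimate can break down near a state constraint. Chance-constrained planning [5], [6] commonly combines a fixed plan or affine feedback with Gaussian margins. Stochastic barrier functions address safety at high relative degree [7], but not its optimal cost.

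For fully actuated systems with nondegenerate noise, the state-constrained problem was studied by Lasry and Lions [8]. Han and Tu [9] give small-noise convergence rates for certain classes of costs. This is the case $r=q=1$. Its scaling and its Airy constant are familiar from Brownian motion conditioned to avoid a curved barrier [10], [11], and we claim no novelty for them. The scalar problem with $r=q=2$ is related to confined semiflexible polymers [12]. We know of no published sharp cost asymptotics for $r\ge2$.

Several tools come from other settings. Reduction to a local ergodic problem is standard for small transaction and tracking costs [13], [14]. Step A below uses Hestenes' argument for Legendre forms [15], and the filter in the Appendix is a causal form of wavelet thresholding [16].

For deterministic state constraints we refer to [17]. When $r\ge3$, a boundary arc can be preceded by infinitely many touch points [18]. Our assumptions allow this.

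## III. PROBLEM FORMULATION AND PRELIMINARIES

### A. System description

The state $x_t\in\mathbb R^n$ starts at a given $x_0$ and obeys
$$dx=\big(f(x)+G(x)u\big)\,dt+\epsilon\,\sigma\,dW,\qquad 0\le t\le T. \tag{1}$$
Here $\sigma$ is a constant matrix and $W$ is a standard Brownian motion. Controls are square integrable and progressively measurable, in any filtration for which $W$ is a Brownian motion. A path is *safe* if $h(x_t)\ge0$ for all $t\in[0,T]$.

### B. Stochastic optimal control problem

Let
$$\mathcal C(u)=\int_0^T\Big(l(x_t)+\tfrac12|u_t|^2\Big)dt+\phi(x_T),\qquad J(u)=\mathbb E\,\mathcal C(u).$$
A positive definite input weight can be absorbed into $G$. We study
$$V(\epsilon,\delta)=\inf\{J(u):\ \mathbb P(\text{the path is safe})\ge1-\delta\}. \tag{2}$$

**A1 (Data).** The functions $f,G,l,\phi,h$ are $C^3$ with bounded second and third derivatives. Also $Df$, $G$ and $DG$ are bounded, $l$ and $\phi$ are bounded below, and $h(x_0)>0$.

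### C. Definitions

**A2 (Nominal plan).** The deterministic constrained problem has a unique optimal control $\bar u$, and it is bounded. Denote its state by $\bar x$, its cost by $\bar J$, and its contact set by $K=\{t:h(\bar x_t)=0\}$. Put $A_t=\partial_x(f+G\bar u_t)(\bar x_t)$ and $B_t=G(\bar x_t)$. There are a finite measure $\mu\ge0$ on $K$ and a costate $\psi$ such that
$$\psi_t=\nabla\phi(\bar x_T)+\int_t^T(\nabla l+A^\top\psi)\,dt'-\int_{[t,T]}\nabla h\,d\mu,\qquad \bar u=-B^\top\psi\ \text{ a.e.} \tag{3}$$
Moreover $\mu=m(t)\,dt+\mu_s$, where $\mu_s$ is singular. The density $m$ is continuous and positive on an open set $S\subset K$, the *boundary arcs*, and vanishes elsewhere.

**A3 (Second-order condition).** For $v\in L^2$, let $\dot z=Az+Bv$ with $z_0=0$. With $H=l+\frac12|u|^2+\psi^\top(f+Gu)$ and derivatives taken along the nominal, define
$$Q(v)=\tfrac12\int_0^T\big(|v|^2+2v^\top H_{ux}z+z^\top H_{xx}z\big)dt+\tfrac12z_T^\top\phi_{xx}z_T-\tfrac12\int z^\top h_{xx}z\,d\mu .$$
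Then $Q(v)>0$ for every $v\ne0$ such that $\nabla h(\bar x)^\top z=0$ on $\operatorname{supp}\mu$.

**A4 (Relative degrees).** There are integers $1\le q\le r$ and a finite union $I$ of disjoint closed intervals whose interior, relative to $[0,T]$, contains $K$. On $I$, define row vectors by
$$c_1=\nabla h(\bar x)^\top,\qquad c_{j+1}=\dot c_j+c_jA .$$
The vectors $c_1,\dots,c_r$ are Lipschitz, and:

- $c_jB=0$ on $S$ for $j<r$.
- Some bounded measurable input direction $e$ satisfies $c_jBe=0$ for $j<r$ and $c_rBe=1$ on $I$.
- $c_j\sigma=0$ for $j<q$, and $c_q\sigma\ne0$, on $I$.

Assumption A4 concerns only the linearization along the nominal. Define the input gain $\beta=|c_rB|$, the noise gain $s=|c_q\sigma|$, and the time scale $\tau=\epsilon^{2/(4r-2q+1)}$. For $\epsilon\le1$,
$$\epsilon=\tau^{2r-q+1/2}\le\tau^{r+1/2},\qquad \epsilon^\gamma=\tau^{2r}. \tag{4}$$

We write $\|\cdot\|$ and $|\cdot|_\infty$ for the $L^2$ and supremum norms in time. For random variables, $X=O_*(b)$ means that $X/b$ is bounded in every $L^p$, $p<\infty$, as $\epsilon\to0$. Likewise $X=o_*(b)$ means that $X/b\to0$ in every such $L^p$. These bounds are uniform over the time blocks introduced below.

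**Expansion of the cost.** Put
$$\xi=x-\bar x,\qquad v=u-\bar u,\qquad y=h(x)-h(\bar x),\qquad \omega=\epsilon|W|_\infty .$$
Since $G$ is bounded, Gronwall's inequality gives
$$|\xi|_\infty\le C(\|v\|+\omega). \tag{5}$$
We have $d\xi=(A\xi+Bv+\rho)\,dt+\epsilon\sigma\,dW$, where $|\rho|\le C(|\xi|^2+|\xi||v|)$. Integrating $\psi^\top\xi$ by parts and using (3) yields
$$\mathcal C(u)-\bar J=\epsilon M+\int y\,d\mu+\tfrac12\|v\|^2+\mathcal E, \tag{6}$$
where
$$M=\int_0^T\psi^\top\sigma\,dW,\qquad \mathcal E=\int_0^T(\rho_l+\psi^\top\rho)\,dt+\rho_\phi-\int\rho_h\,d\mu .$$
Here $\rho_l,\rho_\phi,\rho_h$ are the first-order Taylor remainders of $l,\phi,h$ about $\bar x$. Thus $\mathbb EM=0$ and $|\mathcal E|\le C(|\xi|_\infty^2+|\xi|_\infty\|v\|)$.

**Expansion of the clearance.** On $I$, put $y_1=y$ and $y_j=c_j\xi$ for $2\le j\le r$. Put also
$$\nu=c_{r+1}\xi+c_rBv .$$
Consider a time interval on which $c_jBv=0$ for all $j<r$. This holds on $S$ for every control. By Itô's formula, with $y_{r+1}:=\nu$,
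$$dy_j=y_{j+1}\,dt+\epsilon c_j\sigma\,dW+dN_j,\qquad 1\le j\le r, \tag{7}$$
$$dN_j=O\big(|\xi|^2+|\xi||v|+\epsilon^2\big)\,dt+O(\epsilon|\xi|)\,dW. \tag{8}$$

Let $k_j(t)=t^{j-1}/(j-1)!$. A *block* is an interval $[t_i,t_i+L\theta\tau]$, where $L$ is fixed and $\theta$ lies in a compact subset of $(0,\infty)$. On a block, (7) integrates to
$$y(t)=\sum_{j=1}^r y_j(t_i)k_j(t-t_i)+\int_{t_i}^tk_r(t-t')\nu\,dt'+Z_i(t)+R_i(t), \tag{9}$$
where
$$Z_i(t)=\epsilon\int_{t_i}^tk_q(t-t')\,c_q(t_i)\sigma\,dW,\qquad Z_i+R_i=\sum_{j=1}^r\int_{t_i}^tk_j(t-t')\,(\epsilon c_j\sigma\,dW+dN_j).$$
The Gaussian part of $R_i$ consists of the terms with $j>q$ and the variation of the Lipschitz vector $c_q$. It is therefore $O_*(\epsilon\tau^{q+1/2})$, and on the block
$$\sup|R_i|\le O_*(\tau^{2r+1})+C\max_j\sup|N_j(t)-N_j(t_i)|. \tag{10}$$

## IV. A SHARP DECOUPLING PRINCIPLE

The argument has four parts.

- *Scalar problem:* We define a constant $\lambda_{r,q}$ that does not depend on the system.
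- *Step A:* We bound the excess cost of any controller from below by a functional of the clearance alone.
- *Step B:* We compare that functional, block by block, with the scalar problem.
- *Attainment:* Section V constructs a matching controller.

**Scalar problem.** Let $\mathsf W$ be a scalar Brownian motion in some filtration, and let $Z(t)=\int_0^tk_q(t-t')\,d\mathsf W$. A *correction* on $[0,L]$ is a process
$$w(t)=P(t)+\int_0^tk_r(t-t')U\,dt' .$$
Here $P$ is an $\mathcal F_0$-measurable polynomial of degree less than $r$, and $U$ is progressively measurable with square integrable paths. Put $Y=w+Z$. The correction is *feasible* if $Y\ge0$ on $[0,L]$ almost surely. Define
$$X(w)=\int_0^L\big(Y+\tfrac12U^2\big)dt,\qquad \Lambda(L)=\inf_{w\text{ feasible}}\mathbb E\,X(w).$$

**Proposition 1.** *Let $1\le q\le r$.*

*(a) The limit $\lambda_{r,q}=\lim_{L\to\infty}\Lambda(L)/L$ exists, equals $\sup_L\Lambda(L)/L$, and lies in $(0,\infty)$. There is $c_0>0$ such that every correction, feasible or not, satisfies $\mathbb E\int_0^1(|Y|+\frac12U^2)\,dt\ge c_0$.*

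*(b) For all $L,\eta>0$ there is $\eta'>0$ with the following property. If a correction satisfies $\inf Y\ge-\eta'$ on an event $E$ with $\mathbb P(E)\ge1-\eta'$, then*
$$\mathbb E\Big[\mathbf 1_E\int_0^L\big(Y^++\tfrac12U^2\big)dt\Big]\ge\Lambda(L)-\eta .$$

*(c) For each $\eta>0$ there is $C_\eta$ such that, for every $L\ge1$, some feasible correction adapted to $\mathsf W$ satisfies*
$$\mathbb EX\le(\lambda_{r,q}+\eta)L,\qquad \mathbb EX^2\le C_\eta L^2,$$
*and $|w|_\infty+|U|_\infty$ has finite moments of all orders.*

The proof is in the Appendix.

**Theorem 1 (Decoupling).** *Assume A1–A4, and let*
$$\gamma=\frac{4r}{4r-2q+1},\qquad \kappa=m^{2-\gamma}s^{\gamma}\beta^{2-2\gamma},\qquad \mathcal K=\lambda_{r,q}\int_S\kappa\,dt .$$

*(i) If $\delta_\epsilon=o(\epsilon^\gamma)$, then $V(\epsilon,\delta_\epsilon)\ge\bar J+(\mathcal K-o(1))\epsilon^\gamma$.*

*(ii) For every $\eta>0$, the parameters of the controller in Section V can be chosen so that $J(u)\le\bar J+(\mathcal K+\eta)\epsilon^\gamma$ for all small $\epsilon$. Its probability of an unsafe path is $O(\epsilon^p)$ for every $p$, and $|u-\bar u|_\infty=O_*(\tau^{r-1/2})$.*

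*Consequently, for each fixed $p\ge2$,*
$$V(\epsilon,\epsilon^p)=\bar J+(\mathcal K+o(1))\,\epsilon^\gamma .$$

The coefficient $\mathcal K$ is finite, because $m\in L^1$, $0<2-\gamma<1$ and $\beta\ge1/|e|_\infty$. It is positive whenever $S\neq\emptyset$. It depends neither on $p$ nor on $\mu_s$, so junctions and touch points contribute nothing at this order.

**Step A.** Fix $\eta\in(0,1)$. Constants in this step may depend on $\eta$. For $z$ as in A3, put $\nu_z=c_{r+1}z+c_rBv$ and
$$Q_\eta(v)=Q(v)-(1-\eta)\int_S\frac{\nu_z^2}{2\beta^2}\,dt .$$
We claim that there are $c,C>0$ such that
$$Q_\eta(v)+C\Big(\int|c_1z|\,d\mu\Big)^2\ge c\|v\|^2\qquad\text{for all }v. \tag{11}$$

The map $v\mapsto z$ is compact from $L^2$ to $C[0,T]$. Hence $Q_\eta$ is the sum of a quadratic form bounded below by $\frac\eta2\|v\|^2$ and a weakly sequentially continuous form.

If (11) fails, there are unit vectors $v_k\rightharpoonup v$ with $\limsup Q_\eta(v_k)\le0$, whose limit has $c_1z=0$ on $\operatorname{supp}\mu$. Differentiating $r$ times on the open set $S$ gives $\nu_z=0$ almost everywhere there. Thus $Q(v)=Q_\eta(v)\le0$, and A3 forces $v=0$. But then $\liminf Q_\eta(v_k)\ge\eta/2$. This contradiction proves (11).

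Now consider a safe path with $\|v\|,\omega\le a_0\le1$. Then $|\xi-z|_\infty\le C(\omega+\|v\|^2)$. Therefore both
$$\tfrac12\|v\|^2+\mathcal E-Q(v)\qquad\text{and}\qquad\int_S\frac{\nu^2-\nu_z^2}{2\beta^2}\,dt$$
are $O(\|v\|^3+\omega\|v\|+\omega^2)$. Since $y\ge0$ on $K$,
$$\int|c_1z|\,d\mu\le\int y\,d\mu+C(\omega+\|v\|^2),\qquad 0\le\int y\,d\mu\le Ca_0 .$$
Insert these estimates and (11) into (6), and take $a_0$ small. After decreasing $c$, we obtain
$$\mathcal C(u)-\bar J-\epsilon M\ge(1-\eta)\int_S\Big(my+\frac{\nu^2}{2\beta^2}\Big)dt+c\|v\|^2-C\omega^2. \tag{12}$$

Next, there is $a_1\in(0,a_0]$ such that every safe path with $\omega\le a_1$ and $\|v\|>a_0$ has $\mathcal C(u)\ge\bar J+a_1$. Otherwise, take a sequence of such paths with $\omega\to0$ and $\limsup\mathcal C\le\bar J$. The controls are bounded in $L^2$. Along a subsequence they converge weakly, and the states converge uniformly. The limit is safe, deterministic and optimal, so its control is $\bar u$. The norms of the controls then converge too, so the convergence is strong. This contradicts $\|v\|>a_0$.

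Let $\Gamma$ be the event that the path is safe, $\omega\le a_1$ and $\|v\|\le a_0$. For a control admissible in (i), the event that the path is unsafe or $\omega>a_1$ has probability $o(\tau^{2r})$. On that event $\mathcal C$ is still bounded below. Also
$$\mathbb E\big[|\epsilon M|\mathbf 1_{\Gamma^c}\big]\le\tfrac{a_1}2\,\mathbb P(\Gamma^c)+C\epsilon^2 .$$
Taking expectations and using (4) gives
$$J(u)-\bar J\ge(1-\eta)\,\mathbb E\Big[\mathbf 1_\Gamma\int_S\Big(my+\frac{\nu^2}{2\beta^2}\Big)dt\Big]+c\,\mathbb E\big[\mathbf 1_\Gamma\|v\|^2\big]+\tfrac{a_1}2\,\mathbb P(\Gamma^c)-o(\tau^{2r}). \tag{13}$$

**Step B.** It suffices to consider sequences of controls with $J(u)\le\bar J+O(\tau^{2r})$. By (13) and (5), $\mathbb P(\Gamma)\to1$, and both $\|v\|/\tau^r$ and $|\xi|_\infty/\tau^r$ are bounded in probability.

On a block, the drift part of $N_j$ varies by at most
$$C\big(\tau|\xi|_\infty^2+\tau^{1/2}|\xi|_\infty\|v\|+\tau\epsilon^2\big).$$
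Its martingale part has quadratic variation at most $C\epsilon^2\tau|\xi|_\infty^2$. By (10), $\sup|R_i|/\tau^{2r}\to0$ in probability, uniformly over blocks.

We use *block units*: time is measured in units of $\theta\tau$, and clearance in units of $a\tau^{2r}$, where $a=s(t_i)\theta^{q-1/2}$. By (4), $Z_i$ becomes a copy of $Z$. The first two terms of (9) become a correction, with
$$y-R_i=a\tau^{2r}Y,\qquad \nu=a\theta^{-r}\tau^rU. \tag{14}$$
So, apart from the common factor $\tau^{2r}$, the weights of $Y$ and $\frac12U^2$ in (13) are $ma$ and $a^2\theta^{-2r}\beta^{-2}$. Both equal $\kappa$ when
$$\theta=\theta_*:=\Big(\frac{s}{m\beta^2}\Big)^{2/(4r-2q+1)}. \tag{15}$$

Let $S_0\subset S$ be a finite union of compact intervals. Tile it, up to a set of length $O(\tau)$, by consecutive blocks with $\theta=\theta_*(t_i)$. On each block apply Proposition 1(b), with
$$E=\Gamma\cap\{\sup|R_i|\le\eta'a\tau^{2r}\}$$
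and $\eta'$ arbitrarily small. Since $m$ and $\beta$ are continuous and positive, the block contributes at least
$$\tau^{2r}\,\kappa(t_i)\,\theta_*(t_i)\tau\,\big(\Lambda(L)-o(1)\big)$$
to the first expectation in (13), uniformly in $i$. Summing over blocks gives
$$\liminf_{\epsilon\to0}\frac{J(u)-\bar J}{\tau^{2r}}\ge(1-\eta)\frac{\Lambda(L)}L\int_{S_0}\kappa\,dt .$$
Let $L\to\infty$, $S_0\uparrow S$ and $\eta\to0$. This proves Theorem 1(i). ∎

## V. A CONTROLLER WITHOUT RE-PLANNING

### A. Nominal trajectory design

Solve the deterministic problem once, without tightening the constraint, and compute $\mu$ and the $c_j$. On $S$, replace $e$ by $(c_rB)^\top/\beta^2$. This preserves A4 and gives $|e|=1/\beta$ on $S$.

The design parameters are a tolerance $\eta>0$, a length $L\ge81$, and a continuous positive function $\theta$ on $I$. They do not depend on $\epsilon$. Let $w$ be the correction from Proposition 1(c). Put $\ell=L^{3/4}$ and $a(t)=s(t)\theta(t)^{q-1/2}$.

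### B. Feedback controller design

Outside $I$ we apply $u=\bar u$. On each interval $[t_0,t_*]$ of $I$ we use the construction below. Note that $t_0\notin K$.

**Blocks.** Put $t_1=t_0$ and $t_{i+1}=t_i+(L-\ell)\theta_i\tau$, where $\theta_i=\theta(t_i)$, and keep the indices with $t_i\le t_*$. Block $i$ is $[t_i,t_i+L\theta_i\tau]$. For small $\epsilon$, only consecutive blocks overlap. To define all quantities on blocks that extend past $t_*$, extend the $c_j$ and $N_j$ as constants there.

Choose a smooth partition of unity $(\chi_i)_{i\ge0}$ on $[t_0,t_*]$. The function $\chi_0$ equals $1$ near $t_0$, vanishes after $t_0+\tau$, and has $k$th derivative $O(\tau^{-k})$. For $i\ge1$, $\chi_i$ is supported in block $i$. On the overlap of blocks $i$ and $i+1$, the $k$th derivatives are at most $C(\ell\theta_i\tau)^{-k}$.

**Disturbance.** Let $\zeta$ be the first time at which $|N_j(t)-N_j(t_i)|\ge\tau^{2r+1/2}$ for some $j$ and some block $i$ containing $t$. Define
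$$\Xi(t)=\sum_{j=1}^r\int_{t_0}^tk_j(t-t')\,\big(\epsilon c_j\sigma\,dW+\mathbf 1_{t'\le\zeta}\,dN_j\big).$$
On block $i$ we have $\Xi=P_i+Z_i+R_i$. Here $R_i$ is now formed with the stopped $N_j$. The term $P_i$ is the contribution of times before $t_i$, a polynomial of degree less than $r$ that is known at time $t_i$.

**Input.** Let $w_i$ be the correction $w$, driven by the Brownian motion of $Z_i$ and converted from block units. Then
$$w_i+Z_i=a_i\tau^{2r}Y_i\ge0,$$
where $a_i=a(t_i)$ and $Y_i$ is a time-rescaled copy of $Y$.

Let $P(t)=\sum_jy_j(t_0)k_j(t-t_0)$. Fix a smooth function $\chi$ that vanishes near $t_0$ and equals $1$ from some time before the first contact in $[t_0,t_*]$. Set
$$\hat w_0=0,\qquad \hat w_i=w_i-P_i+\tau^{2r+1/4},\qquad \hat w=\sum_{i\ge0}\chi_i\hat w_i-\chi P,$$
and apply
$$u=\bar u+e\,\big(\hat w^{(r)}-c_{r+1}\xi\big). \tag{16}$$

All signals in (16) can be recovered from the observed state and past inputs. On $[t_i,t_{i+1}]$, the term $\hat w^{(r)}$ depends only on $W$ and on polynomials known at $t_i$. The closed loop is therefore well defined, one block at a time.

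With this input, $c_jBv=0$ for $j<r$ and $\nu=\hat w^{(r)}$. Since $\hat w$ vanishes near $t_0$, (7) gives $y=P+\hat w+\Xi$ up to time $\zeta$. That is,
$$y=(1-\chi)P+\chi_0\Xi+\sum_{i\ge1}\chi_i\big(a_i\tau^{2r}Y_i+R_i+\tau^{2r+1/4}\big). \tag{17}$$

### C. Proof of Theorem 1(ii)

We treat the intervals of $I$ in order, assuming that $\sup_{t\le t_0}|\xi_t|=o_*(\tau^r)$. For the first interval this follows from (4) and (5).

**Size of the input.** By (10) and the definition of $\zeta$, $\sup|R_i|=O_*(\tau^{2r+1/2})$. On the overlap of blocks $i$ and $i+1$, put
$$\Delta_i=\hat w_{i+1}-\hat w_i=\tau^{2r}(a_{i+1}Y_{i+1}-a_iY_i)+R_{i+1}-R_i. \tag{18}$$
In supremum norm, $\Delta_i=O_*(\tau^{2r})$ and $\Delta_i^{(r)}=w_{i+1}^{(r)}-w_i^{(r)}=O_*(\tau^r)$. Interpolation gives $\Delta_i^{(j)}=O_*(\tau^{2r-j})$ for $0\le j\le r$. The same bounds hold for $\Delta_0=\hat w_1$, since $P_1=0$. On each overlap,
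$$\nu=\sum_{i'\ge1}\chi_{i'}w_{i'}^{(r)}+\sum_{k=1}^r\binom rk\chi_{i+1}^{(k)}\Delta_i^{(r-k)}-(\chi P)^{(r)}. \tag{19}$$
Away from the overlaps the middle sum is absent. The last term is $o_*(\tau^r)$.

Hence $\sup|\nu|=O_*(\tau^r)$ on each block, and $\|\nu\|=O_*(\tau^r)$. Gronwall's inequality gives $|\xi|_\infty=O_*(\tau^r)$ on $[t_0,t_*]$. There are $O(1/\tau)$ blocks, so $|v|_\infty=O_*(\tau^{r-1/2})$.

**Safety.** By (8) and the Burkholder–Davis–Gundy inequality, each $N_j$ varies by $O_*(\tau^{2r+1})$ on a block. Markov's inequality and a union bound show that the events
$$\{\zeta\le t_*\}\qquad\text{and}\qquad\{\max_i\sup|R_i|>\tau^{2r+1/4}\}$$
have probability $O(\epsilon^p)$ for every $p$.

Outside these events, (17) gives $y\ge0$, and hence $h(x)\ge0$, wherever $\chi=1$. At all other times, including those outside $I$, $h(\bar x)$ is bounded below by a positive constant. The moment bounds on $\xi$ then give safety with the same probability.

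**Size of the state.** The stopped $N_j$ vary by at most $C\tau^{2r-1/2}$ over the whole interval. Thus $|\Xi|_\infty=O_*(\tau^{r+1/2})$. Since $\hat w_i+\Xi=O_*(\tau^{2r})$ on each block, it follows that $|\hat w|_\infty=o_*(\tau^r)$.

Let $\dot{\tilde z}=(A-Bec_{r+1})\tilde z+Be\nu$ with $\tilde z(t_0)=0$. The map $\nu\mapsto\tilde z$ is compact from $L^2$ to $C[t_0,t_*]$. The $r$-fold integration $\nu\mapsto\hat w$ is bounded and injective. By weak compactness of the unit ball of $L^2$, for each $\eta'>0$ there is $C_{\eta'}$ such that
$$|\tilde z|_\infty\le\eta'\|\nu\|+C_{\eta'}|\hat w|_\infty .$$
Therefore $|\tilde z|_\infty=o_*(\tau^r)$. Also $|\xi-\tilde z|_\infty\le C|\xi_{t_0}|+O_*(\epsilon+\tau^{2r})$, so $|\xi|_\infty=o_*(\tau^r)$ on $[t_0,t_*]$. Gronwall's inequality carries this bound to the next interval of $I$, or to $T$, which closes the induction.

Now (6) and (16) give
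$$J(u)-\bar J=\int\mathbb Ey\,d\mu+\tfrac12\int_I|e|^2\,\mathbb E\nu^2\,dt+o(\tau^{2r}). \tag{20}$$

**Cost of the clearance.** Put
$$\alpha_Y=\frac1{L-\ell}\,\mathbb E\int_0^LY\,dt,\qquad \alpha_U=\frac1{L-\ell}\,\mathbb E\int_0^L\tfrac12U^2\,dt .$$
Extend $Y_i$ by zero outside its block. For small $\epsilon$, the function $\sum_ia_i\mathbb EY_i(t)$ is at most $C_wa(t)$, where $C_w=3\sup_t\mathbb EY(t)$. By Riemann sums, it converges weak-$*$ in $L^\infty$ to $\alpha_Ya$. The event $\{\zeta\le t_*\}$ contributes negligibly, so (17) yields
$$\limsup_{\epsilon\to0}\ \tau^{-2r}\int\mathbb Ey\,d\mu\le\alpha_Y\int_Sma\,dt+C_w\int a\,d\mu_s. \tag{21}$$

**Cost of the input.** We estimate the middle sum of (19) in the units of block $i\ge1$. In these units the overlap has length $\ell$. The ratios $a_{i+1}/a_i$ and $\theta_{i+1}/\theta_i$ tend to $1$. Hence (18) and Proposition 1(c) give, for small $\epsilon$,
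$$\mathbb E\|\Delta_i\|_{L^1}^2\le C_\eta L^2,\qquad \mathbb E\|\Delta_i^{(r)}\|^2\le C_\eta L .$$
Interpolation on subintervals of length comparable to $L^{1/2}$ gives
$$\|\Delta_i^{(r-k)}\|^2\le C\big(L^k\|\Delta_i^{(r)}\|^2+L^{-1/2}\|\Delta_i\|_{L^1}^2\big),\qquad 1\le k\le r .$$
Since $|\chi_{i+1}^{(k)}|^2\le CL^{-3k/2}$, the middle sum has expected squared norm at most $C_\eta L^{1/2}$ per block. The initial transition, $i=0$, costs only $O(\tau^{2r+1})$ in the original units.

For the first sum in (19), convexity gives $(\sum\chi_iw_i^{(r)})^2\le\sum\chi_i(w_i^{(r)})^2$. Put $\alpha_U'=(\alpha_U^{1/2}+C_\eta L^{-1/4})^2$. By Minkowski's inequality on each subinterval, every weak-$*$ limit of the bounded functions $\frac12\tau^{-2r}\mathbb E\nu^2$ is at most $\alpha_U'a^2\theta^{-2r}$. Together with (20) and (21), this gives
$$\limsup_{\epsilon\to0}\frac{J(u)-\bar J}{\tau^{2r}}\le\int_I\Big(\alpha_Yms\,\theta^{q-1/2}+\alpha_U'|e|^2s^2\theta^{-(2r-2q+1)}\Big)dt+C_w\int s\,\theta^{q-1/2}d\mu_s. \tag{22}$$

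**Choice of parameters.** Take $L$ so large that $\alpha_Y+\alpha_U'\le\lambda_{r,q}+2\eta$.

For $b>1$, let $\theta_b$ equal $\theta_*$ clipped to $[1/b,b]$ on $S$, and equal $b$ on $I\setminus S$. Redefine it to be $1/b$ on a Lebesgue-null set that carries $\mu_s$. On $S$, the first integrand in (22) is at most $C(\kappa+m+1)$. By (15) and dominated convergence, the right side of (22) at $\theta_b$ tends to $(\alpha_Y+\alpha_U')\int_S\kappa\,dt$ as $b\to\infty$.

Each $\theta_b$ is a $(dt+\mu_s)$-almost everywhere limit of continuous functions with values in $[1/b,b]$. So a continuous $\theta$ comes arbitrarily close to this value. Since $\eta$ was arbitrary, (ii) follows. ∎

## VI. EXAMPLE APPLICATIONS AND COMPARISON

### A. Relative degree one

Suppose $q=r$. A correction then adds a drift to $\mathsf W$. The least expected energy $\frac12\mathbb E\|U\|^2$ that produces a given path law is the relative entropy of that law [19]. The Gibbs variational principle gives
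$$\Lambda(L)=-\log\sup_P\ \mathbb E\Big[e^{-\int_0^L(P+Z)\,dt};\ P+Z\ge0\text{ on }[0,L]\Big],$$
where $P$ ranges over polynomials of degree less than $r$.

For $r=1$, the Feynman–Kac formula identifies $\lambda_{1,1}$ with the lowest Dirichlet eigenvalue of $-\frac12\partial_y^2+y$ on $(0,\infty)$. This is $2^{-1/3}$ times the modulus of the first Airy zero, about $1.856$. The exponent is $4/3$.

### B. Double integrator

Let $\dot x_1=x_2$, $\dot x_2=u$, $h=x_1$, $\phi=0$ and $T>1$. Let $l$ be a smooth convex function of $x_1$ that equals $x_1$ for $x_1\ge0$ and is constant for $x_1\le-1$. Start at $(1/8,-1/3)$. Then (3) holds with
$$\bar x_1(t)=\tfrac16(1-t)_+^3-\tfrac1{24}(1-t)_+^4,$$
and with $\mu$ equal to a unit atom at $t=1$ plus Lebesgue measure on $(1,T)$. Convexity gives optimality, uniqueness and A3. Assumption A4 holds with $r=2$. For $p\ge2$, Theorem 1 gives
$$V(\epsilon,\epsilon^p)-\bar J\sim\begin{cases}\lambda_{2,2}\,(T-1)\,\epsilon^{8/5}&\text{if }\sigma=(0,1)^\top,\\[2pt] \lambda_{2,1}\,(T-1)\,\epsilon^{8/7}&\text{if }\sigma\text{ is the identity.}\end{cases}$$

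### C. Car-like robot

The car of [1] has a planar position, heading $\vartheta$, steering angle $\varphi$ and wheelbase $d$. Its inputs are the speed $u_1$ and the steering rate $u_2$. To meet A1, modify $\tan\varphi$ outside the range used by the nominal.

Let $h$ be a smooth function of position, with $\nabla h\ne0$ at contact, and suppose $K\subset(0,T)$. Suppose also that $\bar u_1$ is nonzero and has a Lipschitz derivative near $K$. With $\mathbf n=(\cos\vartheta,\sin\vartheta)$, direct computation gives
$$c_1B=(\nabla h\cdot\mathbf n,\ 0),\qquad c_2B=\big(\tfrac{d}{dt}(\nabla h\cdot\mathbf n),\ 0\big),\qquad (c_3B)_2=\frac{\bar u_1^2\,\nabla h\cdot\mathbf n^\perp}{d\cos^2\varphi}.$$

The first two vanish on $S$, and the third is nonzero near $K$. Thus A4 holds with $r=3$ and with $e$ along the steering input. Noise on every state, as in the model of [1], gives $q=1$. Whenever A1–A3 hold and the plan has a boundary arc, the cost of noise is therefore of order $\epsilon^{12/11}$.

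### D. Discussion and comparison of methods

**Linear feedback.** The scalar policy in (16) is nonlinear. The next result shows that this cannot be avoided.

**Theorem 2.** *Assume A1–A4 with $S\ne\emptyset$. Suppose that $f$ and $h$ are affine, $G$ is constant, and $l$ and $\phi$ are convex. There are $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $0<\delta\le1/4$. If a control is safe with probability at least $1-\delta$ and makes each $h(x_t)$ Gaussian, then*
$$J(u)-\bar J\ge c\,\epsilon^\gamma\big(\log(1/\delta)\big)^{1-\gamma/2}.$$

This covers every affine feedback with deterministic coefficients, including feedback with memory and with plans and gains that depend on $\epsilon$. For $\delta=\epsilon^p$ with $p\ge2$, the ratio to the optimal excess cost tends to infinity.

*Proof.* Let $b$ be the standard Gaussian $(1-\delta)$-quantile, so that $b\ge c\sqrt{\log(1/\delta)}$. For $t\in K$, safety and Gaussianity give
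$$\mathbb Ey_t\ge b\,(\operatorname{Var}y_t)^{1/2}\ge b\,\mathbb E|y_t-\mathbb Ey_t| .$$
By convexity, $\mathcal E\ge0$ in (6). By (5), $\mathbb E\int_S\nu^2\,dt\le C(\mathbb E\|v\|^2+\epsilon^2)$. For a compact interval $S_0\subset S$ of positive length, it follows that
$$J(u)-\bar J\ge c\int_{S_0}\big(b\,\mathbb E|y-\mathbb Ey|+\operatorname{Var}\nu\big)dt-C\epsilon^2 .$$

Tile $S_0$ by blocks with $L=1$ and $\theta=b^{-2/(4r-2q+1)}$, and subtract expectations in (9). Here $N_j=0$ and the $c_j$ are constant. Hence $\mathbb E\sup|R_i|\le C\theta\tau$ in block units, uniformly in $\delta$.

By (14), the weights of $|Y|$ and $U^2$ are both constant multiples of $b^{2-\gamma}\tau^{2r}$. Applying Proposition 1(a) on each block gives
$$J(u)-\bar J\ge c\,b^{2-\gamma}\epsilon^\gamma-C\epsilon^2 .$$
Since $\gamma<2$, the last term is absorbed for small $\epsilon$. ∎

**Limitations.** The results concern one scalar constraint, additive noise and $q\le r$. The lower bound includes zero risk, but the controller has a small positive risk. We give no rate for the $o(1)$ term. For $r\ge2$, the constant $\lambda_{r,q}$ and the scalar policy are defined by a convex problem that we do not solve in closed form. Theorem 2 is proved only in the linear convex case.

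**Is re-planning needed?** Under A1–A4, it is not needed at leading order. Theorem 1(i) applies to every form of NMPC that meets the risk bound, and a single plan comes arbitrarily close to that lower bound. The part of perturbation feedback that must change at a hard obstacle is its linearity.

## VII. CONCLUSION

Under standard regularity conditions, a decoupling principle survives an active state constraint. The leading cost of noise has order $\epsilon^{4r/(4r-2q+1)}$, which is larger than the order $\epsilon^2$ of the smooth theory. Its coefficient separates into an integral computed from the deterministic plan and a constant that depends only on the two relative degrees. The controller separates in the same way. Simultaneously active constraints and partial observation remain open.

## APPENDIX

The proof of Proposition 1 uses a smooth causal process that stays within a fixed distance of $-Z$ at all times.

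**Lemma 1.** *For each $\eta>0$ there is a smooth process $w^\circ$, adapted to $\mathsf W$ and zero for $t\le0$, such that almost surely $|w^\circ+Z|\le\eta$ at all times. Moreover, $\sup_t\mathbb E|(w^\circ)^{(j)}(t)|^p<\infty$ for all $j\ge q$ and $p<\infty$.*

*Proof.* Extend $Z$ by zero to negative times. Choose $\varrho\in C_c^\infty(0,1)$ with integral $1$ and vanishing moments of orders $1,\dots,q-1$. Put
$$\varrho_n(t)=2^n\varrho(2^nt),\qquad D_n=(\varrho_{n+1}-\varrho_n)*Z .$$
The moments of $\varrho_1-\varrho_0$ of orders $0,\dots,q-1$ vanish. Hence it equals $g^{(q)}$ for some $g\in C_c^\infty(0,1)$, and
$$D_n(t)=2^{n(1-q)}\int_0^tg\big(2^n(t-t')\big)\,d\mathsf W .$$
Thus $D_n^{(j)}(t)$ is centered Gaussian, with standard deviation at most $C_j2^{n(j-1/2)}$.

Choose a smooth $F$ that vanishes on $[-1,1]$, equals the identity outside $[-2,2]$, and satisfies $|F(x)-x|\le2$. With $b_n=2^{-n/4}$, define
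$$w^\circ=-\varrho_{n_0}*Z-\sum_{n\ge n_0}b_nF(D_n/b_n).$$

The $j$th derivative of the $n$th summand has $L^{2p}$ norm at most $C2^{Cn}$, with $C$ depending on $j$ and $p$. It vanishes at time $t$ unless $|D_n(t)|\ge b_n$, an event of probability at most $2\exp(-c2^{n/2})$. By Hölder's inequality, the $L^p$ norms of these derivatives are summable, uniformly in $t$. Sobolev embedding then gives almost sure convergence of the series with all derivatives, locally uniformly in time.

For $j\ge q$, the $j$th derivative of $\varrho_{n_0}*Z$ is $\int_0^t\varrho_{n_0}^{(j-q)}(t-t')\,d\mathsf W$, whose moments are bounded. This proves the moment claim.

Finally, $Z=\varrho_{n_0}*Z+\sum_{n\ge n_0}D_n$. Therefore $|w^\circ+Z|\le2\sum_{n\ge n_0}b_n$, which is at most $\eta$ for large $n_0$. ∎

**Proof of Proposition 1.** We begin with two observations. Write $|P|$ for the norm of the coefficient vector of $P$. Equivalence of norms on polynomials gives
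$$|P|\le C_L\Big(\int_0^L|Y|\,dt+\|U\|+\int_0^L|Z|\,dt\Big). \tag{23}$$

Next, suppose that $P$ is integrable and $\mathbb E\|U\|^2<\infty$. The conditional expectation of $w$ given the path of $\mathsf W$ is a correction adapted to $\mathsf W$, because increments of $\mathsf W$ after time $t$ are independent of $\mathcal F_t$. Its polynomial part is deterministic. By Jensen's inequality, conditioning increases neither $\mathbb EX$ nor $\mathbb E\int Y^-dt$. So $\Lambda(L)$ can be computed in the Brownian filtration.

*(a)* After time $L_1$, the process $Z$ is a fresh copy of itself plus an $\mathcal F_{L_1}$-measurable polynomial of degree less than $q\le r$. That polynomial can be absorbed into the correction. Hence
$$\Lambda(L_1+L_2)\ge\Lambda(L_1)+\Lambda(L_2).$$
The correction $w^\circ+1$, with $\eta=1$ in Lemma 1, is feasible and shows that $\Lambda(L)\le CL$. Fekete's lemma gives the limit and its equality with the supremum.

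The $L^1(0,1)$ distance from $Z$ to the polynomials of degree less than $r$ is almost surely positive. For any correction on $[0,1]$, this distance is at most $\int_0^1|Y|\,dt+\|U\|$. Taking expectations gives $c_0>0$, and so $\lambda_{r,q}\ge\Lambda(1)>0$.

*(b)* Suppose that corrections $w_n$ and events $E_n$ violate the claim with $\eta'=n^{-4}$. By (23), $\mathbb E[\mathbf 1_{E_n}|P_n|]$ is bounded.

Define $\tilde w_n=0$ when $|P_n|>n$. Otherwise keep $P_n$, and switch off $U_n$ once $\int_0^tU_n^2\,dt'$ reaches $n^2$. This is a correction, and $|\tilde w_n|_\infty\le Cn$. It equals $w_n$ on
$$F_n=E_n\cap\{|P_n|\le n,\ \|U_n\|\le n\}.$$

We have $\mathbb P(F_n^c)\to0$ and $\mathbb P(F_n^c\cap\{|P_n|\le n\})=O(n^{-2})$. Hence $\mathbb E[\mathbf 1_{F_n^c}\int|\tilde Y_n|\,dt]\to0$. Also
$$\mathbb E\|\tilde U_n\|^2\le\mathbb E\big[\mathbf 1_{E_n}\|U_n\|^2\big]+n^{-2}.$$
It follows that
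$$\mathbb E\int_0^L\tilde Y_n^-\,dt\to0,\qquad \limsup_n\mathbb EX(\tilde w_n)\le\Lambda(L)-\eta .$$

Condition on $\mathsf W$, so that all the corrections live on Wiener space. Their inputs are bounded in the Hilbert space of square integrable progressive processes. Their polynomial parts are deterministic, and bounded by (23). Take a weakly convergent subsequence. Both displayed functionals are convex and continuous, hence weakly lower semicontinuous. The limit is therefore feasible, with expected cost at most $\Lambda(L)-\eta$. This is a contradiction.

*(c)* Fix $\eta'\in(0,1)$ and put $C_0=\lambda_{r,q}+1$. Choose a feasible correction $w_1$ adapted to $\mathsf W$ with $\mathbb EX(w_1)\le(\lambda_{r,q}+\eta')L$.

The martingale $\mathbb E[X(w_1)\mid\mathcal F_t]$ is nonnegative and continuous. For $b>C_0$, let $\zeta$ be the first time it reaches $bL$, with $\zeta=L$ if it never does. Then $\mathbb P(\zeta<L)\le C_0/b$.

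Define
$$w_2=\mathbb E[w_1\mid\mathcal F_\zeta],\qquad Z_2=\mathbb E[Z\mid\mathcal F_\zeta],\qquad Y_2=w_2+Z_2,\qquad U_2=w_2^{(r)}.$$
These processes are adapted, because conditioning an $\mathcal F_t$-measurable variable on $\mathcal F_\zeta$ is the same as conditioning it on $\mathcal F_{t\wedge\zeta}$. We have $Y_2\ge0$, and Jensen's inequality gives the pathwise bound
$$\int_0^L\big(Y_2+\tfrac12U_2^2\big)dt\le\mathbb E[X(w_1)\mid\mathcal F_\zeta]\le bL. \tag{24}$$

Clip $U_2$ to $[-n,n]$, keep the deterministic polynomial part, and call the result $w_3$. By (24), $|w_3-w_2|_\infty\le2bL^r/n$. Choose $n$ so that this is at most $\eta'$.

The difference $Z-Z_2$ is a copy of $Z$ started at time $\zeta$, driven by increments independent of $\mathcal F_\zeta$. Let $w^\circ$ be the process of Lemma 1 for this copy, with tolerance $\eta'$. Set
$$w=w_3+w^\circ(\cdot-\zeta)+2\eta' .$$
Then $Y_2\le Y\le Y_2+4\eta'$, so $w$ is feasible.

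The input added by $w^\circ$ has expected squared norm at most $C_{\eta'}LC_0/b$. Choose $\eta'$ small and then $b$ large, both independently of $L$. Minkowski's inequality gives $\mathbb EX(w)\le(\lambda_{r,q}+\eta)L$.

The bound $\mathbb EX(w)^2\le C_\eta L^2$ follows from (24) and Lemma 1 with $p=4$. Finally, $w_3$ and its input are bounded by deterministic constants. Lemma 1 with $j=r$ and $j=r+1$, together with Sobolev embedding, gives all moments of $|w|_\infty+|U|_\infty$. ∎
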